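# Sharp Memory Bounds for Repeated Dwell Tasks with Unequal Dwell Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot may have to take both short and long readings at one station, each starting in its own time window. For readings of equal length, Sun et al. showed that one frontier and one run counter summarize the history. We remove the equal-length assumption, for obligations that are known in advance and may share a visit. One run counter and $\nu$ frontiers suffice, where $\nu$ is the depth to which short obligations are nested inside long ones. The resulting number of frontier values is optimal in the worst case. A finer depth $\kappa$ gives bounds for each one-station task: with $M$ obligations, $(M+1)^{6\kappa}$ states suffice between visits, while some $\kappa$ of the obligations alone need $2^\kappa$. For one station and horizon $H$, the worst-case numbers of monitor states and of controller memory states are both $H^{(1+o(1))\sqrt{H/2}}$. For disjoint stations, we solve the feedback game on a library of branching primitives by a sweep whose cost has no dwell-length factor. With unequal dwells and a unary horizon, the game is PSPACE-complete already at one station.

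## I. Introduction

A robot owes two readings at a station. A three-sample reading must start in $[1,10]$, and a one-sample reading must start in $[4,11]$. A brief stop at time 5 completes the second while the first is still due, so the windows are served out of order. The controller can nevertheless forget this stop, because any later visit that completes the long reading also repeats the short one. If the short window closes at time 7 instead, the stop must be remembered.

Sun et al. [1] study such tasks when obligations are known in advance and one visit may count for several of them. They group obligations into types with a common predicate and dwell length. The served windows of a type are then consecutive, which gives a monitor with at most $1+\prod_g(M_g+1)(\ell_g+2)$ states for $M_g$ windows of dwell $\ell_g$ in type $g$. Each additional dwell length creates another factor. Their threshold algorithm for the feedback game requires a single type.

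Our first result replaces the number of dwell lengths by a nesting depth. Depth one includes every type of [1], as well as tasks in which all dwell lengths differ. Second, we identify the nests that force a monitor to grow, and determine the worst case at one station, including the leading constant in the exponent. Third, we give a threshold algorithm for any number of disjoint stations and arbitrary dwells. For a single type it replaces the dwell factor of [1] by the number of overlapping windows. Reductions show what further savings would imply.

## II. Layered Histories and the Feedback Game

### A. What a monitor may forget

Samples are numbered $1,\dots,H$. A recorded prehistory is included by shifting the clock. Station $g\in\{1,\dots,G\}$ has a Boolean signal $\beta_g$ and a nonempty finite set of obligations. Obligation $i$ has an integer start window $[a_i,b_i]$ and its own dwell $\ell_i\ge0$, with $1\le a_i\le b_i\le H-\ell_i$. The task is

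$$\forall g\ \ \forall i\text{ at }g\ \ \exists t\in[a_i,b_i]:\quad \beta_g(t)=\dots=\beta_g(t+\ell_i)=1. \tag{1}$$

Write $f_i=a_i+\ell_i$ for the earliest finish. An interval $[p,q]$ of ones *serves* $i$ if it contains such a dwell. Taking $t=\max(p,a_i)$ shows that this happens exactly when

$$p\le b_i,\qquad q\ge f_i,\qquad q-p\ge\ell_i. \tag{2}$$

For two obligations at one station, say that

- $j$ *implies* $i$ if $f_j\ge f_i$, $b_j\le b_i$ and $\ell_j\ge\ell_i$;
- $i$ *encloses* $j$ if $f_i<f_j$, $b_i>b_j$ and $\ell_i>\ell_j$.

By (2), deleting duplicates and then all obligations implied by another preserves the task. We assume this has been done. Station $g$ then has $M_g$ obligations and longest dwell $\bar\ell_g$.

A *nest* is a sequence of obligations in which each encloses the next. The *depth* $\nu_g$ is the largest size of a nest at $g$. It never exceeds the number of distinct dwell lengths.

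Group the obligations of a station by the size of the largest nest starting at them. This gives $\nu_g$ *layers*, none containing an enclosure. Two members of a layer cannot have $f_i<f_j$ and $b_i>b_j$, since then $i$ encloses $j$ or $j$ implies $i$. We can therefore number each layer $\alpha$ as $1,\dots,M_\alpha$ with both $f_i$ and $b_i$ nondecreasing. Put

$$\theta_i(k)=\begin{cases}\max\{\ell_i+1,\ k+1-b_i\},&k\ge f_i,\\ \infty,&k<f_i.\end{cases}$$

By (2), a run of $r$ ones ending at $k$ serves $i$ exactly when $r\ge\theta_i(k)$.

Let $\mathrm{hi}_\alpha(k)$ count the members of layer $\alpha$ with $f_i\le k$. Let $\mathrm{lo}_\alpha(k)$ be the largest $c$ such that members $1,\dots,c$ all have $b_i+\ell_i\le k$. Define

$$\omega_\alpha=\max_{1\le k\le H}\big(\mathrm{hi}_\alpha(k)-\mathrm{lo}_\alpha(k-1)\big),\qquad \Omega=\prod_\alpha(\omega_\alpha+1),$$

where the product runs over the layers of all stations.

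The *frontier monitor* keeps a run $r_g$ for each station and a frontier $c_\alpha$ for each layer, all initially zero. Its update $\Gamma_k$ reads sample $k$ in three steps.

1. Replace $r_g$ by $\min(r_g+1,\bar\ell_g+1)$ on a one, and by $0$ on a zero.
2. In each layer of station $g$, increase $c_\alpha$ while member $c_\alpha+1$ exists and $\theta_{c_\alpha+1}(k)\le r_g$.
3. Enter the absorbing failure state $\bot$ if some $c_\alpha<\mathrm{lo}_\alpha(k)$.

States other than $\bot$ are *live*. The monitor accepts if it is live at $H$.

**Theorem 1 (Layered history).** *For arbitrary dwell lengths, the frontier monitor accepts exactly the signals satisfying (1). A prefix of length $k$ has a satisfying continuation exactly when its state is live and $k+1-r_g\le b_{c_\alpha+1}$ in every unfinished layer $\alpha$ of every station $g$. At each time there are at most*

$$1+\Omega\prod_g(\bar\ell_g+2)\quad\text{states, where}\quad \Omega\le\prod_g\Big(\frac{M_g}{\nu_g}+1\Big)^{\nu_g}.$$

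*For all $\nu,m\ge1$, some one-station task with depth $\nu$ and $\nu m$ obligations forces every deterministic monitor to have at least $(m+1)^\nu$ live states at one time.*

*Proof sketch.* The monitor ignores service of $j$ while an earlier member $i$ of its layer is outstanding. If $i$ is no longer than $j$, that visit would have served $i$ too. If $i$ is longer, the visit that later serves $i$ serves $j$ again. Full proofs are in the Appendix. ∎

With a common dwell at each station, $\nu_g=1$, and $\omega_\alpha\le M_g$ is the largest number of windows sharing a start. Theorem 1 thus contains the state bound of [1].

The gain can be large. Take $a_i=\ell_i=i$ and $b_i=2M+i$ for $i=1,\dots,M$. This task has depth one and needs at most $1+(M+1)(M+2)$ states. The bound of [1] exceeds $2^MM!$.

### B. Which nests must be remembered

Consider one station and drop the index $g$. The *residual* of a prefix is the set of continuations that complete the task. Let $N$ be the largest number of distinct nonempty residuals among prefixes of one length. By the Myhill–Nerode argument, $N$ live states per time are necessary and sufficient for a deterministic monitor with a clock.

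A prefix is *idle* if it is empty or ends in zero. Define $N_0$ like $N$, using idle prefixes only. It measures the memory needed between visits.

A deep nest can be harmless if there is no time to serve its members separately. Let $O_k=\{i:f_i<k<b_i\}$. For $i,j\in O_k$, write $i\gg_k j$ when

$$\ell_i>\ell_j,\qquad b_i>b_j,\qquad a_j\ge f_i+2,\qquad b_i\ge k+\ell_j+2. \tag{3}$$

The third condition leaves a gap between the two earliest dwells. The fourth allows a dwell for $j$ just after $k$ to end before the window of $i$ closes.

A *separated nest* is a sequence $i_1\gg_k\dots\gg_k i_s$ in one set $O_k$. Let $\kappa$ be the largest size of such a sequence over all $k$. Then $\kappa\le\nu$, and longest-path computations find $\kappa$ in $O(HM^2)$ operations.

**Theorem 2 (Separated nests).** *Every one-station task satisfies*

$$N_0\le(M+1)^{6\kappa},\qquad N\le(\bar\ell+2)(M+1)^{6\kappa}.$$

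*A monitor within these bounds can be built in time $(M+1)^{6\kappa}H^{O(1)}$. Some $\kappa$ of the obligations, taken alone, form a task with $N_0\ge2^\kappa$. Hence, on a class of one-station tasks closed under deleting obligations, $N_0$ is polynomial in $M$ if and only if $\kappa$ is bounded.*

*Proof sketch.* The residual of an idle prefix is determined by fewer than $(M+1)^2$ tests, each describing a future with at most two runs. If the prefixes realize all outcomes of $d$ tests, two alternating outcomes produce a separated nest of size at least $d/3$. The Sauer–Shelah lemma then bounds the number of residuals. ∎

For several stations, the product of these monitors applies.

### C. A sweep without the dwell factor

We use the library game of [1]. Each region $\rho\in\mathcal R$ has a set $A(\rho)$ of edges. An edge $e$ has a nonempty set $\mathrm{Succ}(e)$ of branches $(\rho',\sigma)$ with labels $\sigma\in\{0,1\}^G$. The controller chooses an edge, the disturbance chooses a branch, and its label becomes the next sample.

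The controller must satisfy (1), obey a time-dependent admissibility condition $\mathrm{RA}_k(\rho)$, and be in a set $\mathcal K_{\rm post}$ of post regions at $H$. Write $E=|\mathcal R|+\sum_e|\mathrm{Succ}(e)|$.

The live states at $k$ are those with $\mathrm{lo}_\alpha(k)\le c_\alpha\le\mathrm{hi}_\alpha(k)$ and $0\le r_g\le\bar\ell_g+1$. Failure always loses. A live state wins at $H$ exactly in admissible post regions. For $k<H$,

$$\mathrm{Win}_k(\rho,q)=\mathrm{RA}_k(\rho)\wedge\bigvee_{e\in A(\rho)}\ \bigwedge_{(\rho',\sigma)\in\mathrm{Succ}(e)}\mathrm{Win}_{k+1}\big(\rho',\Gamma_{k+1}(q,\sigma)\big). \tag{4}$$

By Theorem 1, this recursion decides the game after any prefix. An edge that makes the disjunction true is *certified*.

Suppose every label has at most one nonzero bit, as with one station or disjoint stations. Write $(c,g,r)$ for the state with frontier vector $c$, run $r$ at station $g$, and all other runs zero. We compute the least winning run $T_{k,\rho}(c,g)$.

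Set $T=\infty$ at inadmissible regions and at vectors $c$ outside the live range. The remaining entries at $H$ are $0$ in post regions and $\infty$ elsewhere. To go from $k+1$ to $k$, scan the box $\prod_\alpha[\mathrm{lo}_\alpha(k),\mathrm{hi}_\alpha(k+1)]$ in decreasing lexicographic order and put

$$U_\rho(c,g)=\min\Big\{T_{k+1,\rho}(c,g),\ \min_\alpha\max\big\{\theta_{c_\alpha+1}(k+1),\,U_\rho(c+\mathbf 1_\alpha,g)\big\}\Big\}. \tag{5}$$

Here $\mathbf 1_\alpha$ is a unit vector, and $\alpha$ ranges over the layers of $g$ with $c_\alpha<\mathrm{hi}_\alpha(k+1)$. Empty minima and values above $\bar\ell_g+1$ count as $\infty$. For admissible $\rho$ and $c$ live at $k$, put

$$\tau(\rho',\sigma)=\begin{cases}\max\{0,U_{\rho'}(c,g)-1\},&\sigma_g=1,\\ 0,&\sigma_h=1\text{ for some }h\ne g\text{ with }U_{\rho'}(c,h)\le1,\\ 0,&\sigma=0\text{ and }U_{\rho'}(c,g)=0,\\ \infty,&\text{otherwise,}\end{cases}$$

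$$T_{k,\rho}(c,g)=\min_{e\in A(\rho)}\ \max_{(\rho',\sigma)\in\mathrm{Succ}(e)}\tau(\rho',\sigma). \tag{6}$$

**Theorem 3 (Run threshold).** *Suppose every label has at most one nonzero bit. A live state $(c,g,r)$ wins at $(k,\rho)$ exactly when $r\ge T_{k,\rho}(c,g)$. An edge attaining a finite minimum in (6) is certified for all such $r$. With layers, live ranges and admissibility precomputed, the sweep takes $O\big(\Omega HE\sum_g\nu_g\big)$ operations and stores $O(G\Omega H|\mathcal R|)$ entries.*

*Proof sketch.* Winning sets are upward closed. Equation (5) finds the least new run that advances the frontiers to a winning state. The value $\tau$ converts it into a bound on the old run. ∎

For a single type of [1], the cost is $O((\omega+1)HE)$, against $O((\ell+2)HE)$ there. Choosing the cheaper sweep gives $O(\min\{\omega,\ell+1\}HE)$. In particular, disjoint windows cost $O(HE)$ for every dwell length.

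### D. What can one station cost?

A policy with memory chooses its edge from the time, the region and a memory state. It updates that state after each branch.

**Theorem 4 (Worst case).** *For one station and horizon $H\to\infty$, both of the following equal*

$$H^{(1+o(1))\sqrt{H/2}}:$$

*(a) the maximum of $N$ over all tasks;*

*(b) the maximum, over all winnable library games, of the least number of memory states of a winning policy.*

*Every one-station game can be solved in $H^{(1+o(1))\sqrt{H/2}}E$ operations.*

*Proof sketch.* Only runs longer than all later runs matter, and there are at most $\sqrt{2H}$ of them. Conversely, nested windows can make each of almost $\sqrt{2H}$ visits store one of $H^{1/2-o(1)}$ values. ∎

**Theorem 5 (Limits).** *Consider one-station games with $H$ in unary, and fix $0<\varepsilon<1$.*

*(a) Deciding the winner is PSPACE-complete, and W[2]-hard with parameter $\nu$.*

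*(b) An algorithm with time $H^{(1-\varepsilon)\sqrt{H/2}}E^{O(1)}$ would decide satisfiability of polynomial-size circuits with $n$ inputs and depth at most $n$ in time $2^{(1-\varepsilon+o(1))n}$.*

*(c) For a common dwell and time-dependent admissibility, an algorithm with time $\min\{\omega,\ell+1\}^{1-\varepsilon}HE^{O(1)}$ would decide satisfiability of every $n$-input circuit $C$ in time $2^{(1-\varepsilon/2)n}|C|^{O(1)}$.*

*Proof sketch.* Visit times store all or part of an assignment. The players then walk down a circuit, and the windows check the leaf they reach. ∎

## III. Executing the Policy

Call a library *verified*, as in [1], if three conditions hold. Each edge has an admissible control law on its source region. Each resulting physical successor lies in the region of a branch whose label is at most the true bits. Admissible regions satisfy the active safety constraints.

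**Corollary 6 (Closed loop).** *Assume a verified library, a safe prehistory and a winning initial region and monitor state. At each step, apply a certified edge, select a branch covering the observed successor, and update the monitor with its label. For every allowed disturbance sequence, the sampled system is safe, satisfies (1), and lies in a post region at $H$.*

*Proof.* We use the induction of [1]. By (4), each step leads to a winning pair. All visited regions are therefore admissible, the last is a post region, and the monitor accepts. By Theorem 1, the prehistory followed by the labels satisfies (1). Changing zeros to ones preserves (1), so the true bits satisfy it too. ∎

## IV. Related Work

The closest work is [1]. The task model, the library game, the frontier with a capped run and the use of thresholds come from there. Its proof shows that the served windows are consecutive. This fails with unequal dwells, and our monitor instead discards some completed service.

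Obligations of the form (1) are expressible in signal temporal logic [2] and in Time Window Temporal Logic, whose translation handles conjunction by a product automaton [3]. Thati and Roşu [4] prove lower bounds for monitoring metric temporal logic. Bouyer et al. [5] merge redundant timed obligations in a satisfiability procedure that guesses witnesses. Our bounds concern deterministic memory for one narrow fragment.

Games with many arbitrary reachability targets are PSPACE-complete and need exponential memory [6]. As in that reduction, our players first choose an assignment, but here a single predicate must store it. Colcombet et al. [7] identify the memory of safety objectives with the largest antichain of residuals. The fixed-sum vectors used for Theorem 4(b) form such an antichain.

The layering is Mirsky's decomposition [8]. In-order service is familiar from scheduling jobs with agreeable deadlines. We use the Sauer–Shelah lemma [9, 10]; shattering is also a standard tool in one-way communication complexity [11]. Theorem 5(c) uses the split-and-list method, as in [12].

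## V. Scope and Conclusion

Unequal dwell lengths alone do not require additional frontiers. Growth comes from short obligations nested inside long ones, with enough time to serve them separately.

The lower bound in Theorem 2 must refer to a subtask. Adding the zero-dwell window $[t,t]$ for every $t$ forces a constant signal, whatever nests are present. We do not claim that the constant 6 is optimal.

The memory bounds are unconditional. Parts (b) and (c) of Theorem 5 are reductions. They do not assume the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [13]).

We do not treat obligations that consume a visit or arrive during execution. The physical guarantee is relative to the verified sampled model, and we report no experiments.

## Appendix: Stacks, Frontiers and Reductions

The *span* of $[p,q]$ is $q-p$.

### A. Storing values in visits

A *stack* at time $k$ is a one-station task with obligations $(\alpha,j)$, for $1\le\alpha\le s$ and $1\le j\le m$, such that:

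- the members of group $\alpha$ share a dwell $\ell_\alpha$;
- $f_{\alpha1}<\dots<f_{\alpha m}<k<b_{\alpha1}<\dots<b_{\alpha m}$;
- $(\alpha,j)\gg_k(\alpha+1,j')$ for all $\alpha<s$ and all $j,j'$.

Members of earlier groups enclose members of later ones, and no member implies another. The depth is $s$. A separated nest is a stack with $m=1$.

For $x\in[0,m]^s$, let $u(x)$ be the idle prefix of length $k$ with ones exactly on the intervals $[a_{\alpha x_\alpha},f_{\alpha x_\alpha}]$ for which $x_\alpha\ge1$. For $1\le y\le m$, let $w(\alpha,y)$ be the continuation with ones exactly on

$$[k+1,\ k+1+\ell_{\alpha+1}]\quad\text{and}\quad[b_{\alpha y}+1,\ H].$$

Omit the first interval if $\alpha=s$. Let $w(\alpha,0)$ consist of ones.

**Lemma 7 (Stored values).** *The signal $u(x)w(\alpha,y)$ satisfies the stack exactly when $x_\alpha\ge y$. Thus the prefixes $u(x)$ have $(m+1)^s$ distinct nonempty residuals.*

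*Proof.* For $y=0$, the run $[k+1,H]$ serves every obligation. Let $y\ge1$. By (3), the listed intervals are separated by zeros.

The first future run serves exactly the groups after $\alpha$. The second serves exactly the obligations with $b>b_{\alpha y}$, namely the groups before $\alpha$ and the members $(\alpha,j)$ with $j>y$. The prefix must therefore serve $(\alpha,1),\dots,(\alpha,y)$.

Past runs of earlier groups end too early for these obligations, and those of later groups are too short. The run of group $\alpha$ serves $(\alpha,j)$ exactly when $j\le x_\alpha$. ∎

For $s,m\ge1$ and $D\ge0$, define $\Phi(s,m,D)$ by

$$\ell_\alpha=s-\alpha,\qquad z_1=0,\qquad z_{\alpha+1}=z_\alpha+m+\ell_\alpha+1,\qquad k=z_{s+1}+s+D,$$

$$a_{\alpha j}=z_\alpha+j,\qquad b_{\alpha j}=k+s+(s-\alpha)m+j.$$

We have $a_{\alpha+1,1}=f_{\alpha m}+2$, $b_{\alpha1}=b_{\alpha+1,m}+1$, $b_{\alpha j}>k+s$ and $f_{sm}=k-s-D-1$. So this is a stack. It fits every horizon

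$$H\ge H_0=\tfrac12s(s+1)+2sm+3s+D. \tag{7}$$

### B. Correctness of the frontiers

*Proof of Theorem 1.* Fix a layer, and first run the monitor without step 3. Let $r_k$ be the run after sample $k$, and put $p_k=k+1-r_k$. Since $r_{k+1}\le r_k+1$, the sequence $p_k$ is nondecreasing.

Obligation $i$ is satisfied exactly when $r_k\ge\theta_i(k)$ for some $k$. Sufficiency is (2). For necessity, take $k$ to be the last sample of a dwell for $i$. Then $k\ge f_i$ and $r_k\ge\ell_i+1\ge k+1-b_i$. In particular, every member passed by the frontier is satisfied.

Conversely, suppose all members are satisfied and $j$ is the first that is never passed. Let $k$ be the last time with $r_k\ge\theta_j(k)$. After sample $k$, the first unpassed member $i$ has $r_k<\theta_i(k)$, so $i<j$. It is passed at some $k'>k$. Hence

$$p_k\le p_{k'}\le b_i\le b_j,\qquad k'>k\ge f_j\ge f_i.$$

If $\ell_i\le\ell_j$, then $[p_k,k]$ serves $i$ by (2), a contradiction. If $\ell_i>\ell_j$, then $[p_{k'},k']$ serves $j$, contradicting the choice of $k$. Thus the frontier reaches $M_\alpha$ exactly when the layer is satisfied.

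Now let $i$ be the first unpassed member after any sample $k$. If $p_k>b_i$, it can never be passed, so no continuation satisfies the task. If $p_k\le b_i$, continue with ones. The interval $[p_k,H]$ then serves every member $j\ge i$, because $p_k\le b_j\le H-\ell_j$. The all-ones continuation works for all layers at once.

Step 3 applies only if the first unpassed member of some layer has $b_i+\ell_i\le k$. Then $r_k<\theta_i(k)=k+1-b_i$, so $p_k>b_i$. It therefore rejects only prefixes without a satisfying continuation. Since $\mathrm{lo}_\alpha(H)=M_\alpha$, it rejects every unfinished layer at $H$. This proves the first two claims.

A frontier never exceeds $\mathrm{hi}_\alpha(k)$, so it has at most $\omega_\alpha+1\le M_\alpha+1$ live values. The arithmetic–geometric mean inequality gives the bound on $\Omega$. The last claim is Lemma 7 for $\Phi(\nu,m,0)$. ∎

### C. Counting residuals

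A family of subsets *shatters* a set $X$ if its intersections with $X$ include every subset of $X$. The Sauer–Shelah lemma [9, 10] states that a family on $n$ points that shatters no set of size $d+1$ has at most $\sum_{t\le d}\binom nt\le(n+1)^d$ members.

*Proof of Theorem 2.* The lower bound is Lemma 7 with $m=1$, and is trivial for $\kappa=0$. The statement about classes follows from the two bounds on $N_0$.

For the upper bound, fix $k$. For an idle prefix $u$ of length $k$, let $P(u)$ be the set of members of $O_k$ that $u$ has not served. No dwell contains sample $k$. If the residual of $u$ is nonempty, then $u$ has served every obligation with $b_i\le k$ and none with $f_i\ge k$. Its residual therefore consists of the continuations that serve $P(u)$ and all obligations with $f_i\ge k$.

*Tests determine the residual.* A *test* is a pair $(\lambda,p)$ with

$$\lambda\in\big(\{-1\}\cup\{\ell_i\}_i\big)\setminus\{\bar\ell\},\qquad p\in\{b_i\}_i\cup\{\infty\},\qquad p\ge k+\lambda+3.$$

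There are at most $M(M+1)$ tests. Obligation $i$ *passes* if $\ell_i\le\lambda$ or $b_i\ge p$. The prefix $u$ passes if every member of $P(u)$ does. Its *signature* is the set of tests it passes.

Suppose a continuation $w$ serves $P(u)$ but misses some $j\in P(u')$. A run $[p,q]$ of $w$ serves $i\in O_k$ exactly when $p\le b_i$ and $q-p\ge\ell_i$. Let $p^*$ be the start of the first maximal run of $w$ with span at least $\ell_j$, or $\infty$ if there is none. Then $p^*>b_j\ge k+1$.

Let $\lambda^*<\ell_j$ be the largest span of a maximal run of $w$ starting before $p^*$, or $-1$ if there is none. Such a run and a following zero must fit between $k$ and $p^*$. In either case, $p^*\ge k+\lambda^*+3$.

Each member of $P(u)$ is served by a run starting before $p^*$ or by one starting at or after $p^*$. It thus has $\ell_i\le\lambda^*$ or $b_i\ge p^*$, while $j$ has neither property. Round $\lambda^*$ down and $p^*$ up to the nearest allowed values. This changes none of these comparisons and gives a test that $u$ passes and $u'$ fails.

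Hence idle prefixes with equal signatures and nonempty residuals have equal residuals.

*Shattered tests give a separated nest.* Suppose the signatures shatter $d$ tests. If $\lambda\ge\lambda'$ and $p\le p'$, passing $(\lambda',p')$ implies passing $(\lambda,p)$. No two shattered tests are related in this way, so we can number them with

$$\lambda_1>\dots>\lambda_d,\qquad p_1>\dots>p_d.$$

Choose a prefix that fails exactly the odd ones among these tests, and another that fails exactly the even ones. Write $u_t$ for whichever of the two fails test $t$. Choose $j_t\in P(u_t)$ failing test $t$, so that $\ell_{j_t}>\lambda_t$ and $b_{j_t}<p_t$.

This obligation passes tests $t-1$ and $t+1$ whenever they exist. Since $b_{j_t}<p_{t-1}$ and $\ell_{j_t}>\lambda_{t+1}$, it must have $\ell_{j_t}\le\lambda_{t-1}$ and $b_{j_t}\ge p_{t+1}$. For $t<d$ we obtain

$$\ell_{j_t}>\lambda_t\ge\ell_{j_{t+1}},\qquad b_{j_t}\ge p_{t+1}>b_{j_{t+1}}. \tag{8}$$

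The prefix $u_{t+1}$ passes test $t$, so it has served $j_t$ by a maximal run $[v_t,q_t]$. It has not served $j_{t+1}$, although this run is long enough and starts early enough. By (2),

$$f_{j_t}\le q_t<f_{j_{t+1}}. \tag{9}$$

Let $t+3\le d$. The runs $[v_t,q_t]$ and $[v_{t+2},q_{t+2}]$ lie in the same prefix, and (9) gives $q_t<q_{t+2}$. They are maximal, so $v_{t+2}\ge q_t+2$. Using (8) and (9),

$$a_{j_{t+3}}=f_{j_{t+3}}-\ell_{j_{t+3}}>q_{t+2}-\ell_{j_{t+2}}\ge v_{t+2}\ge f_{j_t}+2.$$

The definition of a test also gives

$$b_{j_t}\ge p_{t+1}\ge k+\lambda_{t+1}+3\ge k+\ell_{j_{t+3}}+2.$$

Thus $j_t\gg_k j_{t+3}$. The sequence $j_1,j_4,j_7,\dots$ is a separated nest, and $d\le3\kappa$. By the Sauer–Shelah lemma there are at most

$$(M(M+1)+1)^{3\kappa}\le(M+1)^{6\kappa}$$

signatures.

*Building the monitor.* Give each prefix with nonempty residual a key. If it ends in exactly $r\le\bar\ell$ ones, the key is $r$ together with the signature of the idle prefix before them. Prefixes of length $k$ with equal such keys have equal residuals.

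Give all remaining prefixes of length $k$ with nonempty residual one common key. Each ends in a maximal run $[p,k]$ of span at least $\bar\ell$. This run serves every obligation with $f_i\le k$ and $b_i\ge p$. Obligations with $b_i<p$ were served earlier, since the residual is nonempty. An obligation with $f_i>k$ has $a_i>k-\bar\ell$, so it reads only samples on which these prefixes agree. Their residuals are therefore equal too.

This gives at most $(\bar\ell+1)(M+1)^{6\kappa}+1$ keys per time. Build the monitor forward, keeping one representative prefix per key and extending it by both bits. Send an extension to $\bot$ if its all-ones continuation fails, and otherwise to its key. By induction, the current representative has the same residual as the actual prefix. Each key takes $H^{O(1)}$ time to compute, since $M\le H^3$. ∎

### D. Threshold computation

*Proof of Theorem 3.* Order live states componentwise and put $\bot$ below them. Step 1 of $\Gamma_k$ is monotone. A larger run lets more members be passed, and a frontier that starts further ahead cannot stop earlier. Step 3 rejects only small frontiers. Thus $\Gamma_k$ is monotone, and backward induction in (4) shows that winning sets are upward closed.

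The terminal thresholds are correct. Assume those at $k+1$ are correct, and fix a new run $r'\in[0,\bar\ell_g+1]$ at station $g$. Unfolding (5) shows that $r'\ge U_\rho(c,g)$ exactly when some vector $c'$ satisfies both of these conditions:

- $c'$ is obtained from $c$ by passing successive members at $g$ with $\theta_i(k+1)\le r'$;
- $r'\ge T_{k+1,\rho}(c',g)$.

Step 2 produces the componentwise largest vector satisfying the first condition. By upward closure, the updated state wins exactly when $r'\ge U_\rho(c,g)$.

Now take a branch from $(c,g,r)$. If $\sigma_g=1$, the new run is $\min(r+1,\bar\ell_g+1)$. It reaches a finite value $U$ exactly when $r\ge U-1$. If $\sigma_h=1$ with $h\ne g$, the new run is $1$ at $h$. If $\sigma=0$, all new runs are zero.

In each case the branch wins exactly when $r\ge\tau(\rho',\sigma)$. Requiring all branches of some edge gives (6) and the claim about the minimizing edge.

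The box in (5) has at most $\Omega$ points. At each time, (5) costs $O(\Omega|\mathcal R|\sum_g\nu_g)$ and (6) costs $O(G\Omega E)$. Since $G\le\sum_g\nu_g$, the stated bounds follow. ∎

### E. Reading a stack on a library

Every library below is verified for the finite system whose state is a region together with the last label. Games start at time $0$.

An AND/OR circuit is *levelled of depth $D$* if every path from its output to a leaf has $D$ wires. Any circuit can be put in this form, with literals as leaves, at polynomial cost and without increasing its depth. In the *circuit walk*, the controller chooses a child at OR gates and the disturbance chooses at AND gates. The controller can force a true leaf exactly when the output is true.

**Lemma 8 (Reading a stack).** *Let $C$ be a levelled circuit of depth $D$ whose leaves are statements $x_\gamma\in V$, with $V\subseteq[0,m]$. Let $Q_1,\dots,Q_s$ be quantifiers over $[0,m]$, and let $H\ge H_0$. In time polynomial in $H$ and $|C|$, one can build a library on which $\Phi(s,m,D)$ is winnable exactly when $Q_1x_1\cdots Q_sx_s\,C(x)$ holds.*

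*Proof.* Regions record the time and are always admissible. A controller choice is a set of edges, and a disturbance choice is one edge with several branches. The play has three phases.

*Writing.* For $\alpha=1,\dots,s$, the value $x_\alpha$ is chosen by the controller if $Q_\alpha=\exists$, and by the disturbance otherwise. The library then emits the samples of $u(x)$ up to $f_{\alpha m}$. After each such block, the region retains only the sum of the chosen values.

*Evaluation.* The players perform the circuit walk in $D$ steps with label zero. They reach a leaf $x_\gamma\in V$.

*Recital.* In $s$ further steps with label zero, the controller announces $y_1,\dots,y_s\in[0,m]$, subject to $y_\gamma\in V$. The region tracks the leaf and the difference between the written and announced sums. Each announcement has two branches: the disturbance may let it pass or challenge it. This phase ends by time $f_{sm}+D+s=k-1$.

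After a challenge at $\alpha$, the library emits zeros through $k$, then $w(\alpha,y_\alpha)$, and ends in a post region. Without a challenge, it emits zeros through $k$ and then ones. In that case the final region is a post region exactly when the sums agree. There are polynomially many regions and branches.

The recital $y=x$ wins by Lemma 7. Any other recital loses. If some $y_\alpha>x_\alpha$, the disturbance challenges it. Otherwise $y\le x$ and the sums differ. The controller therefore wins from a leaf exactly when that leaf is true. The claim follows from the first two phases. ∎

*Proof of Theorem 4.* Let $u$ be idle of length $k$. A past run serves $i\in O_k$ exactly when it ends at or after $f_i$ and has span at least $\ell_i$. So $P(u)$ is determined by the maximal runs that are strictly longer than all later ones.

Their lengths are distinct and sum to at most $H$, so there are at most $\sqrt{2H}$ of them. Since the lengths decrease with time, the set of lengths and the set of endpoints determine these runs.

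An integer $t$ has at most $\exp(\pi\sqrt{2t/3})$ partitions [14]. There are thus $2^{O(\sqrt H)}$ possible sets of lengths. The number of endpoint sets is at most

$$\sum_{t\le\sqrt{2H}}\binom Ht\le\Big(\mathrm e\sqrt{H/2}\Big)^{\sqrt{2H}}=H^{\sqrt{H/2}}\,2^{O(\sqrt H)}.$$

The product bounds the number of signatures. The monitor of Appendix C consequently has at most $H^{\sqrt{H/2}}2^{O(\sqrt H)}$ states, and is built within the same bound. Backward induction on its product with the library solves the game and gives a policy that uses the monitor as memory. This proves all the upper bounds.

For the lower bounds, put $m=\lfloor s/\log_2s\rfloor$ and $D=0$, and choose the largest $s$ satisfying (7). Then $s=(1+o(1))\sqrt{2H}$, and Lemma 7 gives

$$N\ge(m+1)^s=H^{(1+o(1))\sqrt{H/2}}.$$

Apply Lemma 8 with universal quantifiers and the single leaf $x_1\in[0,m]$. The game is winnable. Vectors $x$ with equal sums reach the same region at the end of the writing phase. If two of them also reach the same memory state, the policy gives the same unchallenged recital for both, and loses on one.

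Some sum is shared by at least $(m+1)^s/(sm+1)$ vectors. Every winning policy needs that many memory states, which proves (b). ∎

### F. Hardness

*Proof of Theorem 5(a).* Depth-first evaluation of the $H$ rounds uses polynomial space. Truth of quantified formulas in conjunctive normal form is PSPACE-complete [15]. Lemma 8 with $m=1$, $D=2$ and $H=H_0$ reduces this problem to the game.

Hitting Set asks whether at most $s$ elements meet every set $V$ in a given family. It is W[2]-hard with parameter $s$ [16]. Take the ground set to be $[0,m]$, and apply Lemma 8 with existential quantifiers to $\bigwedge_V\bigvee_\alpha[x_\alpha\in V]$. The resulting task has depth $s$. ∎

*Proof of Theorem 5(b).* Put $h=\lfloor\log_2(n/\log_2^2n)\rfloor$, $s=\lceil n/h\rceil$ and $m=2^h-1$. Let each $x_\alpha$ encode a block of $h$ inputs. Every literal is then a statement $x_\alpha\in V$. Apply Lemma 8 with existential quantifiers and $H=H_0$.

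Since $m=o(s)$ and $D\le n=o(s^2)$, equation (7) gives $H=(1+o(1))s^2/2$. Hence

$$\sqrt{H/2}\,\log_2H=(1+o(1))\,s\log_2s=(1+o(1))\,n.$$

The library has size $n^{O(1)}$, which gives the claimed time. ∎

*Proof of Theorem 5(c).* Pad $n$ to be even and level $C$ to depth $D\ge1$. Put $L=2^{n/2}$. List the assignments of the two halves of the inputs as $u_1,\dots,u_L$ and $v_1,\dots,v_L$. Use the dwell $\ell=2L+D+1$, the horizon $H=3\ell+L+1$, and the windows

$$[j,\ 2\ell+1+j],\qquad j=1,\dots,L.$$

Here $\omega=L$. A zero excludes $\ell+1$ consecutive starts, and each window has $2\ell+2$ starts. A signal with at most two zeros therefore violates window $j$ exactly when its zeros are at $\ell+j$ and $2\ell+1+j$.

All labels are one and all regions are admissible unless stated otherwise. The library works as follows.

1. The controller waits in a start region and then enters a region $Z$ with label zero. Region $Z$ is admissible only at times $\ell+j$, $1\le j\le L$. This chooses $j$.
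2. From $Z$ it enters a second waiting region, from which it may enter the output gate. That gate is admissible only at times $\ell+L+1+t$, $1\le t\le L$. This chooses $t$.
3. The circuit walk reaches a literal $\lambda$ at time $\ell+L+1+t+D\le2\ell$.
4. If $\lambda$ belongs to the second half, its region is admissible at that time exactly when $v_t$ satisfies $\lambda$. It leads to a sink.
5. If $\lambda$ belongs to the first half, the disturbance may at each step stay there or move to a region $R_\lambda$. From $R_\lambda$, the controller either enters the sink with label zero or reaches it through a region $S_\lambda$. Region $S_\lambda$ is inadmissible exactly at the times $2\ell+1+j'$ for which $u_{j'}$ falsifies $\lambda$.

All regions except $Z$ and the two waiting regions are post regions.

Consider step 5. If $u_j$ falsifies $\lambda$, the disturbance enters $R_\lambda$ at time $2\ell+j$. The controller must then emit a zero at $2\ell+1+j$, violating window $j$. If $u_j$ satisfies $\lambda$, the controller uses $S_\lambda$ whenever it is admissible. Any second zero then occurs at $2\ell+1+j'$ with $j'\ne j$, and violates no window.

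The controller thus wins from a leaf exactly when $(u_j,v_t)$ satisfies it. The game is winnable exactly when $C$ is satisfiable.

We have $E=|C|^{O(1)}$ and $H=O(L+D)$, and the instance is built in time $L|C|^{O(1)}$. The assumed algorithm runs in time $L^{2-\varepsilon}|C|^{O(1)}=2^{(1-\varepsilon/2)n}|C|^{O(1)}$. ∎
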